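# An Elementary Proof of the Min-Norm Distributional Characterization: From One Deleted Feature to Pruning Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a pruned model depends on the whole distribution of its trained weights. For overparameterized least-squares with Gaussian features of unequal variances, Chang, Li, Oymak and Thrampoulidis determined this distribution using the convex Gaussian min-max theorem. This paper gives a short, self-contained proof of their theorem. Deleting one feature expresses the corresponding weight exactly in terms of a standard normal variable. The same deletion yields a law of large numbers for the weights. The two parameters of the limit are then read off from a trace identity and an orthogonality identity. The proof uses no Gaussian comparison inequality, auxiliary optimization, message passing or spectral limit theorem. It needs only Wasserstein-2 convergence of the problem parameters, in place of Wasserstein-4, and it extends to a larger class of test functions.

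## 1 Introduction

A common way to obtain a small model is to train a large one and discard its smallest weights. The test error of the large model does not determine the outcome. One must know how the trained weights are distributed jointly with the true ones. Chang et al. (2021, Theorem 1) proved such a *distributional characterization* (DC) for the minimum-norm interpolator, and used it to identify regimes where pruning a large model beats training a small one.

Their proof rests on the convex Gaussian min-max theorem (CGMT). It passes to an auxiliary optimization, reduces this to a scalar saddle-point problem, proves convergence of the saddle point, and transfers the conclusion back through a perturbed optimization. The answer, however, is just a shrunken signal plus Gaussian noise. This raises the question: *Can the Gaussian variable and its two coefficients be read directly from the normal equations?*

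**Contributions:** We show that they can, and prove the theorem at full strength.

**(a) One deletion suffices:** Removing a feature gives an exact formula for its weight and barely changes the rest of the solution. One second-moment computation turns these two facts into a law of large numbers. We never delete a sample or a second feature, and we need no concentration inequality for the solution.

**(b) Two identities give the parameters:** The shrinkage comes from the trace of a projection. The noise level comes from the orthogonality relation of the min-norm solution, which gives a *linear* equation for its square.

**(c) Weaker hypotheses:** Wasserstein-2 convergence is enough. Under Wasserstein-$k$ convergence, the test function may have growth of order $k$ and need only be continuous almost everywhere. This covers hard thresholding directly.

### 1.1 Prior Art

**Distribution of the min-norm solution:** Li et al. (2020) derived the DC non-rigorously, and Chang et al. (2021) proved it with the CGMT of Thrampoulidis, Oymak and Hassibi (2015). Han and Xu (2023) obtained a broader, non-asymptotic result that allows non-diagonal covariances and non-separable test functions. Their Gaussian case also rests on the CGMT. Bao, Han and Xu (2023) treat ridge regression with a positive penalty by first developing an entrywise theory of approximate message passing. Random matrix methods give the quadratic risks (Hastie et al. 2022), but these do not determine the distribution.

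**Leave-one-out methods:** Our proof belongs to this family, and its individual tools are classical. The rank-one formula in Lemma 2 underlies the analysis of linear multiuser receivers (Tse and Hanly 1999), whose individual outputs are known to be asymptotically normal (Zhang, Chong and Tse 2001; Guo, Verdú and Rasmussen 2002). Lemma 3 is the usual resolvent trace argument (Silverstein and Bai 1995), carried out at the origin.

The closest work in regression is that of El Karoui et al. (2013) and El Karoui (2013). It couples a deleted-feature expansion with a deleted-sample expansion and uses concentration of measure. The two deletions also appear together in Han and Shen (2022), Sáenz and Sur (2026), and the survey by Maleki et al. (2026). Our second-moment step is in the spirit of stability bounds for deleted estimates (Devroye and Wagner 1979) and of Chatterjee's (2010) treatment of local fields. Our contribution is the observation that this step, applied to the orthogonality relation, closes the argument with the feature deletion alone.

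## 2 Problem Setup

We write $[p]=\{1,\dots,p\}$ and use $\|\cdot\|$ for the Euclidean and operator norms.

**Data:** In the linear Gaussian problem (LGP), we observe $\mathbf X\in\mathbb R^{n\times p}$ with independent $\mathcal N(0,\Sigma)$ rows, together with
$$\mathbf y=\mathbf X\beta^\star+\sigma\mathbf z .$$
Here $\mathbf z\sim\mathcal N(0,I_n)$ is independent of $\mathbf X$, the noise level $\sigma\ge0$ is fixed, and $\beta^\star,\Sigma$ are deterministic. The test risk of a model $\beta$ is $\mathcal L(\beta)=\sigma^2+(\beta-\beta^\star)^T\Sigma(\beta-\beta^\star)$.

**Training and pruning:** For $p>n$, the min-norm solution is almost surely
$$\hat\beta=\arg\min\{\|\beta\|:\mathbf X\beta=\mathbf y\}=\mathbf X^T(\mathbf X\mathbf X^T)^{-1}\mathbf y .$$
The magnitude-pruned model $\hat\beta^M_s$ keeps the $s$ entries of $\hat\beta$ that are largest in absolute value and sets the others to zero. We abbreviate
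$$\lambda_i=\Sigma_{i,i},\qquad b_i=\sqrt p\,\beta_i^\star,\qquad \hat b_i=\sqrt p\,\hat\beta_i .$$

## 3 A Motivating Example

This section is informal, and the proofs do not rely on it. Take $\Sigma=I_p$ and $\sigma=0$, so that $\hat\beta$ is the projection of $\beta^\star$ onto the row space of $\mathbf X$. Deleting feature $i$ leads to an exact formula
$$\hat b_i=\frac{q_ib_i+t_iH_i}{1+q_i},\qquad H_i\sim\mathcal N(0,1),$$
in which $q_i/(1+q_i)$ is the $i$th diagonal entry of the projection. Suppose that $q_i\approx\xi$ and $t_i\approx\tau$, and that the $H_i$ average out like independent variables.

The projection has trace $n$, so $\xi/(1+\xi)\approx n/p$. It is also orthogonal, so
$$0=\hat\beta^T(\hat\beta-\beta^\star)\approx\frac{\tau^2-\xi\|\beta^\star\|^2}{(1+\xi)^2}.$$
These two relations determine $\xi$ and $\tau$. The general proof follows the same steps.

## 4 Main Results

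### 4.1 Distributional Characterization of the Min-Norm Solution

*Notation:* Convergence in probability is written $\xrightarrow{P}$. Convergence in the Wasserstein distance $W_k$ is equivalent to weak convergence together with uniform integrability of the $k$th power of the norm (Villani 2009, Definition 6.8 and Theorem 6.9). A function $h$ is in $\mathrm{PL}(k)$ with constant $L$ if
$$|h(v)-h(v')|\le L(1+\|v\|^{k-1}+\|v'\|^{k-1})\|v-v'\|\quad\text{for all }v,v'.$$

**Assumption 1.** $n,p\to\infty$ with $p/n\to\kappa\in(1,\infty)$.

**Assumption 2.** $\Sigma$ is diagonal, and all $\lambda_i$ lie in a fixed interval $\mathcal Z=[\Sigma_{\min},\Sigma_{\max}]\subset(0,\infty)$.

**Assumption 3.** For some $k\ge2$, the measure $\frac1p\sum_i\delta_{(\lambda_i,b_i)}$ converges in $W_k$ to a probability measure $\mu$.

**Definition 1 (Asymptotic DC; Chang et al. 2021).** Let $(\Lambda,B,H)\sim\mu\otimes\mathcal N(0,1)$ and $\phi(r)=r/(1+r)$. Let $\xi>0$ be the unique solution of $\mathbb E\,\phi(\xi\Lambda)=1/\kappa$, and set
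$$\gamma=\frac{\sigma^2+\mathbb E\big[\Lambda B^2/(1+\xi\Lambda)^2\big]}{1-\kappa\,\mathbb E[\phi(\xi\Lambda)^2]},\qquad X_{\kappa,\sigma^2}=\phi(\xi\Lambda)\Big(B+\sqrt{\kappa\gamma/\Lambda}\;H\Big).$$

Let $\mathcal F$ be the class of continuous functions $f:\mathbb R^2\times\mathcal Z\to\mathbb R$ such that $f(\cdot,\cdot,z)\in\mathrm{PL}(2)$ with a constant independent of $z$.

**Theorem 1 (Asymptotic DC for the overparameterized LGP).** *Under Assumptions 1–3, every $f\in\mathcal F$ satisfies*
$$\frac1p\sum_{i=1}^p f\big(\sqrt p\,\hat\beta_i,\sqrt p\,\beta_i^\star,\Sigma_{i,i}\big)\xrightarrow{P}\mathbb E\,f(X_{\kappa,\sigma^2},B,\Lambda).\tag{1}$$

Theorem 1 of Chang et al. is the case in which $p/n=\kappa$, $k\ge4$, and $f$ also belongs to $\mathrm{PL}(3)$. The proof is in Section A.

### 4.2 From DC to Pruning Risk

Chang et al. note that their perturbation argument does not reach test functions of faster growth when $k$ is increased. Our formula for the weights bounds each of them individually, which removes this restriction.

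**Corollary 1 (Larger class of test functions).** *Under Assumptions 1–3, the limit (1) holds for every Borel function $f$ that is almost surely continuous at $(X_{\kappa,\sigma^2},B,\Lambda)$ and satisfies $|f(x,y,z)|\le C(1+|x|+|y|)^k$.*

In particular, the original hypothesis $k\ge4$ allows all of $\mathrm{PL}(4)$. The pruning formula of Chang et al. follows as well.

**Corollary 2 (Risk of magnitude pruning).** *Suppose in addition that $\gamma>0$ and $s/p\to\alpha\in(0,1)$. Let $t^\star$ solve $\mathbb P(|X_{\kappa,\sigma^2}|>t^\star)=\alpha$. Then*
$$\mathcal L(\hat\beta_s^M)\xrightarrow{P}\sigma^2+\mathbb E\Big[\Lambda\big(B-X_{\kappa,\sigma^2}\mathbf 1\{|X_{\kappa,\sigma^2}|>t^\star\}\big)^2\Big].$$

## 5 Conclusions and Future Directions

The DC of the min-norm solution follows from a rank-one update, a second-moment computation and two linear-algebraic identities. The argument uses the independence of the features. It does not recover the non-diagonal covariances or the exponential tail bounds of Han and Xu (2023), and a comparably short proof of those results would be of interest. Another question is whether deleting one feature can describe retraining on the same samples, where the selected support depends on the data.

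## References

- Bao, Z.; Han, Q.; and Xu, X. 2023. A leave-one-out approach to approximate message passing. arXiv:2312.05911.
- Chang, X.; Li, Y.; Oymak, S.; and Thrampoulidis, C. 2021. Provable benefits of overparameterization in model compression: From double descent to pruning neural networks. *AAAI*. arXiv:2012.08749.
- Chatterjee, S. 2010. Spin glasses and Stein's method. *Probab. Theory Related Fields* 148.
- Devroye, L.; and Wagner, T. 1979. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory* 25.
- El Karoui, N. 2013. Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: Rigorous results. arXiv:1311.2445.
- El Karoui, N.; Bean, D.; Bickel, P.; Lim, C.; and Yu, B. 2013. On robust regression with high-dimensional predictors. *PNAS* 110.
- Guo, D.; Verdú, S.; and Rasmussen, L. 2002. Asymptotic normality of linear multiuser receiver outputs. *IEEE Trans. Inf. Theory* 48.
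- Han, Q.; and Shen, Y. 2022. Universality of regularized regression estimators in high dimensions. arXiv:2206.07936.
- Han, Q.; and Xu, X. 2023. The distribution of ridgeless least squares interpolators. arXiv:2307.02044.
- Hastie, T.; Montanari, A.; Rosset, S.; and Tibshirani, R. J. 2022. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50.
- Li, M.; Sattar, Y.; Thrampoulidis, C.; and Oymak, S. 2020. Exploring weight importance and Hessian bias in model pruning. arXiv:2006.10903.
- Litvak, A.; Pajor, A.; Rudelson, M.; and Tomczak-Jaegermann, N. 2005. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195.
- Maleki, A.; Sen, S.; et al. 2026. High-dimensional statistics: Reflections on progress and open problems. arXiv:2605.05076.
- Sáenz, M.; and Sur, P. 2026. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.
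- Silverstein, J.; and Bai, Z. 1995. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.
- Thrampoulidis, C.; Oymak, S.; and Hassibi, B. 2015. Regularized linear regression: A precise analysis of the estimation error. *COLT*.
- Tse, D.; and Hanly, S. 1999. Linear multiuser receivers: Effective interference, effective bandwidth and user capacity. *IEEE Trans. Inf. Theory* 45.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Villani, C. 2009. *Optimal Transport: Old and New*. Springer.
- Zhang, J.; Chong, E.; and Tse, D. 2001. Output MAI distributions of linear MMSE multiuser receivers in DS-CDMA systems. *IEEE Trans. Inf. Theory* 47.

## Organization of the Supplementary Material

1. Section A proves Theorem 1.
2. Section B derives the two corollaries.
3. Section C proves, for completeness, the standard singular value bound behind Lemma 1.

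## A Proofs for the min-norm solution

### A.1 Notation and boundedness

Throughout, $p$ is large. Constants $C$ may change from line to line, but never depend on $p$ or on the index $i$.

**The limit.** Put
$$c_0=\mathbb E\frac{\Lambda}{(1+\xi\Lambda)^2},\qquad c_1=\mathbb E\frac{\Lambda B^2}{(1+\xi\Lambda)^2},\qquad\tau=\xi\sqrt{\kappa\gamma}.$$
The denominator of $\gamma$ equals $\kappa\,\mathbb E[\phi(\xi\Lambda)-\phi(\xi\Lambda)^2]=\kappa\xi c_0>0$. Definition 1 therefore reads
$$X_{\kappa,\sigma^2}=\frac{\xi\Lambda B+\sqrt\Lambda\,\tau H}{1+\xi\Lambda},\qquad c_0\tau^2-\xi c_1=\sigma^2\xi.\tag{2}$$

**The normal equations.** Let $A=\mathbf X/\sqrt p$ and $\eta=\mathbf z/\sqrt p$. The columns of $A$ are $a_i=\sqrt{\lambda_i/p}\,g_i$, with independent $g_i\sim\mathcal N(0,I_n)$. Set
$$G=(AA^T)^{-1},\qquad u=G(A\beta^\star+\sigma\eta),\qquad\text{so that}\quad\hat\beta=A^Tu.$$

**The deleted problem.** Let $A^{(i)}$ be $A$ with its $i$th column replaced by zero. Define $G^{(i)},u^{(i)},\hat\beta^{(i)}$ by the same three formulas, with $A^{(i)}$ in place of $A$ everywhere. These objects do not involve $g_i$. Put
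$$q_i=a_i^TG^{(i)}a_i\ge0,\qquad H_i=\frac{g_i^Tu^{(i)}}{\|u^{(i)}\|},\qquad R_i=1+|b_i|+|H_i|.$$
If $u^{(i)}=0$, let $H_i$ be the first entry of $g_i$. Write $\mathbb E_i$ for expectation over $g_i$ alone. Under $\mathbb E_i$, the variable $H_i$ is exactly standard normal.

**A random index.** Let $I$ be uniform on $[p]$ and independent of everything else. By Assumption 3, $(\lambda_I,b_I)$ converges in distribution to $(\Lambda,B)$, and $\|\beta^\star\|^2=\mathbb E\,b_I^2\le C$. Since $H_I$ is standard normal, the same assumption shows that $R_I^k$, and hence $R_I^2$, is uniformly integrable as $p$ varies.

**Lemma 1 (Boundedness).** *There is a constant $K$ such that the events*
$$\mathcal E_i=\{\|A^{(i)}\|,\|G^{(i)}\|,\|\eta\|\le K\},\qquad\mathcal E=\bigcap_{i\in[p]}\mathcal E_i$$
*satisfy $\mathbb P(\mathcal E)\to1$.*

This is the usual bound on the singular values of a rectangular Gaussian matrix; see Section C. The event $\mathcal E_i$ does not involve $g_i$, and on it $\|u^{(i)}\|,\|\hat\beta^{(i)}\|\le C$. On $\mathcal E$, the norms of $A,a_i,G,u,\hat\beta$ are also at most $C$, because $AA^T\preceq A^{(1)}A^{(1)T}+A^{(2)}A^{(2)T}$ and $G\preceq G^{(1)}$.

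### A.2 Proof of Theorem 1

**Lemma 2 (Deleting one feature).** *For every $i$,*
$$\hat b_i=\frac{q_ib_i+\sqrt{\lambda_i}\,\|u^{(i)}\|H_i}{1+q_i}.\tag{3}$$
*Moreover, on $\mathcal E$,*
$$|\hat b_i|\le CR_i,\qquad\|u-u^{(i)}\|+\|\hat\beta-\hat\beta^{(i)}\|\le CR_i/\sqrt p.\tag{4}$$

**Proof.** Separate the $i$th column in $AA^Tu=A\beta^\star+\sigma\eta$ and use $a_i^Tu=\hat\beta_i$:
$$A^{(i)}A^{(i)T}u=A^{(i)}\beta^\star+\sigma\eta+(\beta_i^\star-\hat\beta_i)a_i.$$
Multiplying by $G^{(i)}$ gives
$$u=u^{(i)}+(\beta_i^\star-\hat\beta_i)\,G^{(i)}a_i.\tag{5}$$
The inner product of (5) with $\sqrt p\,a_i$ is $\hat b_i=\sqrt{\lambda_i}\|u^{(i)}\|H_i+q_i(b_i-\hat b_i)$, which is (3).

On $\mathcal E$, (3) gives the bound on $\hat b_i$, and then (5) gives the bound on $u-u^{(i)}$. Finally, $\hat\beta$ and $A^{(i)T}u$ differ only in entry $i$, so $\|\hat\beta-\hat\beta^{(i)}\|\le|\hat\beta_i|+K\|u-u^{(i)}\|$. ∎

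Next we identify $q_i$. Recall that for a standard Gaussian vector $g$ and a fixed symmetric matrix $M$, the form $g^TMg$ has mean $\operatorname{tr}M$ and variance $2\operatorname{tr}(M^2)$.

**Lemma 3 (Shrinkage).** *Let $\xi_p=\frac1p\operatorname{tr}G$. Then $\xi_p\xrightarrow{P}\xi$ and $q_I-\xi\lambda_I\xrightarrow{P}0$.*

**Proof.** Under $\mathbb E_i$, the variable $q_i$ has mean $\frac{\lambda_i}p\operatorname{tr}G^{(i)}$, and its variance is at most $C/p$ on $\mathcal E_i$. The Sherman–Morrison formula gives
$$G^{(i)}-G=\frac{G^{(i)}a_ia_i^TG^{(i)}}{1+q_i}.\tag{6}$$
This rank-one matrix lies between $0$ and $G^{(i)}$, so its trace is at most $K$ on $\mathcal E_i$. Hence $\mathbb E[\mathbf 1_{\mathcal E_i}(q_i-\xi_p\lambda_i)^2]\le C/p$, and $q_I-\xi_p\lambda_I\xrightarrow{P}0$.

By (6), $a_i^TGa_i=\phi(q_i)$. Summing gives the trace identity $\sum_i\phi(q_i)=\operatorname{tr}(GAA^T)=n$. Since $\phi:[0,\infty)\to[0,1]$ is 1-Lipschitz,
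$$\mathbb E\Big|\frac1p\sum_i\phi(\xi_p\lambda_i)-\frac np\Big|\le\mathbb E\min\{1,|q_I-\xi_p\lambda_I|\}\to0.$$
The function $r\mapsto\frac1p\sum_i\phi(r\lambda_i)$ is increasing. For $0<\varepsilon<\xi$, its values at $\xi\pm\varepsilon$ converge to limits strictly on either side of $1/\kappa$. Thus $\mathbb P(|\xi_p-\xi|<\varepsilon)\to1$, and both claims follow. ∎

The next lemma is the main step. It holds with the random noise level $\|u\|$, which we do not yet know to converge. For $f\in\mathcal F$, define the deterministic functions
$$f_i(x)=f(x,b_i,\lambda_i),\qquad m_i(w)=\frac{\xi\lambda_ib_i+\sqrt{\lambda_i}\,w}{1+\xi\lambda_i},$$
$$\psi_i(t)=\mathbb E\,f_i(m_i(tH)),\qquad\Psi_p(t)=\frac1p\sum_i\psi_i(t).$$
Since $f\in\mathcal F$ and $f(0,0,\cdot)$ is bounded on $\mathcal Z$,
$$|f_i(x)|\le C(1+|b_i|+|x|)^2,\qquad|f_i(x)-f_i(x')|\le C(1+|b_i|+|x|+|x'|)\,|x-x'|.\tag{7}$$
Consequently, for $t,t'$ in any fixed bounded interval,
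$$|\psi_i(t)|\le C(1+|b_i|)^2,\qquad|\psi_i(t)-\psi_i(t')|\le C(1+|b_i|)\,|t-t'|.\tag{8}$$

**Lemma 4 (Law of large numbers).** *For every $f\in\mathcal F$,*
$$D:=\frac1p\sum_if_i(\hat b_i)-\Psi_p(\|u\|)\xrightarrow{P}0.$$

**Proof.** Write $D=\Delta(\hat\beta,\|u\|)$, where $\Delta(v,t)=\frac1p\sum_jf_j(\sqrt p\,v_j)-\Psi_p(t)$. By (7), (8) and Cauchy–Schwarz, $\Delta$ is bounded and Lipschitz on $\{\|v\|,|t|\le C\}$, with constants independent of $p$. Define
$$D^{(i)}=\Delta(\hat\beta^{(i)},\|u^{(i)}\|),\qquad\tilde b_i=m_i(\|u^{(i)}\|H_i),$$
$$d_i=f_i(\hat b_i)-\psi_i(\|u\|),\qquad\tilde d_i=f_i(\tilde b_i)-\psi_i(\|u^{(i)}\|).$$
Then $D$ is the average of the $d_i$. Also $\mathbb E_i\tilde d_i=0$, while $\mathbf 1_{\mathcal E_i}D^{(i)}$ does not involve $g_i$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E}D^2]=\mathbb E\,V,\qquad\text{where}\quad V=\mathbf 1_{\mathcal E}\,D\,d_I-\mathbf 1_{\mathcal E_I}D^{(I)}\tilde d_I.\tag{9}$$

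On $\mathcal E$ we have $|D|\le C$ and $|d_i|\le CR_i^2$. On $\mathcal E_i$ we have $|D^{(i)}|\le C$ and $|\tilde d_i|\le CR_i^2$. So $|V|\le CR_I^2$, and $V$ is uniformly integrable.

By (3),
$$\hat b_i-\tilde b_i=\big(\sqrt{\lambda_i}\|u^{(i)}\|H_i-b_i\big)\Big(\frac1{1+q_i}-\frac1{1+\xi\lambda_i}\Big).$$
Together with (4), (7) and (8), this shows that on $\mathcal E$,
$$|D-D^{(i)}|\le CR_i\,p^{-1/2},\qquad|d_i-\tilde d_i|\le CR_i^2\big(|q_i-\xi\lambda_i|+p^{-1/2}\big).$$
Thus $|V|\le CR_I^3(|q_I-\xi\lambda_I|+p^{-1/2})$ on $\mathcal E$. Since $R_I$ is bounded in probability, Lemmas 1 and 3 give $V\xrightarrow{P}0$. By uniform integrability $\mathbb E\,V\to0$, and (9) proves the lemma. ∎

One choice of test function now determines $\|u\|$.

**Lemma 5 (Noise level).** $\|u\|\xrightarrow{P}\tau$.

**Proof.** Since $\hat\beta=A^Tu$ and $A(\hat\beta-\beta^\star)=\sigma\eta$, we have the orthogonality relation with its noise term:
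$$\hat\beta^T(\hat\beta-\beta^\star)=\sigma\eta^Tu=\sigma\eta^TGA\beta^\star+\sigma^2\eta^TG\eta.$$
Given $A$, the right side has mean $\sigma^2\xi_p$ and variance $\sigma^2\|GA\beta^\star\|^2/p+2\sigma^4\operatorname{tr}(G^2)/p^2$. This variance tends to zero in probability by Lemma 1. The conditional Chebyshev inequality and Lemma 3 give
$$\hat\beta^T(\hat\beta-\beta^\star)\xrightarrow{P}\sigma^2\xi.$$

The left side equals $\frac1p\sum_if_i(\hat b_i)$ for $f(x,y,z)=x(x-y)$, which belongs to $\mathcal F$. For this $f$,
$$\psi_i(t)=\frac{\lambda_i(t^2-\xi b_i^2)}{(1+\xi\lambda_i)^2}.$$
Lemma 4 and Assumption 3 therefore give
$$(c_0+o(1))\,\|u\|^2-\xi\,(c_1+o(1))\xrightarrow{P}\sigma^2\xi.$$
Since $c_0>0$, comparison with (2) shows that $\|u\|^2\xrightarrow{P}\tau^2$. ∎

**Finalizing the proof of Theorem 1.** Let $f\in\mathcal F$. By (8) and Lemma 5, $\Psi_p(\|u\|)-\Psi_p(\tau)\xrightarrow{P}0$. By Lemma 4, it remains to find the limit of
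$$\Psi_p(\tau)=\mathbb E\,f\big(m_I(\tau H),b_I,\lambda_I\big).$$
By (2) and the continuity of $f$, the integrand converges in distribution to $f(X_{\kappa,\sigma^2},B,\Lambda)$. It is uniformly integrable, because its absolute value is at most $C(1+|b_I|+|H|)^2$. Hence $\Psi_p(\tau)\to\mathbb E\,f(X_{\kappa,\sigma^2},B,\Lambda)$, which proves (1). ∎

## B Larger test classes and magnitude pruning

Write $X=X_{\kappa,\sigma^2}$.

### B.1 Proof of Corollary 1

Apply Theorem 1 to a countable convergence-determining family of bounded Lipschitz functions. Every subsequence then has a further subsequence along which, almost surely, $\frac1p\sum_i\delta_{(\hat b_i,b_i,\lambda_i)}$ converges weakly to the law of $(X,B,\Lambda)$. By the continuous mapping theorem, (1) holds for each truncation $f^M=\max\{-M,\min\{f,M\}\}$.

By (4), replacing $f$ with $f^M$ changes the left side of (1) on $\mathcal E$ by at most
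$$\frac1p\sum_iCR_i^k\,\mathbf 1\{CR_i^k>M\}.$$
Since $R_I^k$ is uniformly integrable, the expectation of this bound tends to zero as $M\to\infty$, uniformly in $p$. Also $\mathbb E f^M(X,B,\Lambda)\to\mathbb E f(X,B,\Lambda)$ by dominated convergence. ∎

### B.2 Proof of Corollary 2

Since $\gamma>0$, the variable $X$ has a positive density. So $t^\star$ is unique and positive. Corollary 1, applied to $z(y-x\mathbf 1\{|x|>t^\star\})^2$, shows that thresholding the $\hat b_i$ at $t^\star$ has the stated limiting risk.

Fix $\varepsilon\in(0,t^\star)$. By Corollary 1, with probability tending to one, fewer than $s$ of the $|\hat b_i|$ exceed $t^\star+\varepsilon$ and more than $s$ exceed $t^\star-\varepsilon$. On this event, magnitude pruning and thresholding can disagree only where $\big||\hat b_i|-t^\star\big|\le\varepsilon$. By Corollary 1 once more, their risks differ by at most
$$\frac Cp\sum_i(b_i^2+\hat b_i^2)\,\mathbf 1\big\{\big||\hat b_i|-t^\star\big|\le\varepsilon\big\}\xrightarrow{P}C\,\mathbb E\Big[(B^2+X^2)\,\mathbf 1\big\{\big||X|-t^\star\big|\le\varepsilon\big\}\Big].$$
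The right side tends to zero as $\varepsilon\to0$. ∎

## C Proof of Lemma 1

This is the standard net argument (see Litvak et al. 2005). Fix $i$, let $N=p-1\ge n$, and let $Z\in\mathbb R^{N\times n}$ have rows $g_j^T$ for $j\ne i$. Then
$$\frac{\Sigma_{\min}}pZ^TZ\preceq A^{(i)}A^{(i)T}\preceq\frac{\Sigma_{\max}}pZ^TZ.\tag{10}$$
For a unit vector $x$, the variable $\|Zx\|^2$ is $\chi^2_N$. Chernoff's bound gives
$$\mathbb P\big(\|Zx\|\ge3\sqrt N\big)\le(3e^{-4})^N,\qquad\mathbb P\big(\|Zx\|\le t\sqrt N\big)\le(\sqrt e\,t)^N\quad(0<t<1).$$
For $0<\varepsilon<1$, the unit sphere of $\mathbb R^n$ has an $\varepsilon$-net with at most $(3/\varepsilon)^n$ points (Vershynin 2018, Corollary 4.2.13).

A $\frac12$-net shows that $\|Z\|\le6\sqrt N$, except with probability at most $6^n(3e^{-4})^N\le2^{-N}$. For $\varepsilon<1/7$, every point $x$ of an $\varepsilon$-net satisfies $\|Zx\|\ge7\varepsilon\sqrt N$, except with probability at most
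$$(3/\varepsilon)^n(12\varepsilon)^N\le36^N\varepsilon^{N-n}.$$
Since $(N-n)/N\to1-1/\kappa>0$, a small fixed $\varepsilon$ makes this at most $2^{-N}$ for large $p$.

Outside these two exceptional events, $\varepsilon\sqrt N\le\|Zx\|\le6\sqrt N$ for every unit vector $x$. Then (10) bounds $\|A^{(i)}\|$ and $\|G^{(i)}\|$ by a constant. The union of the exceptional events over $i$ has probability at most $2p\,2^{-N}\to0$. Finally, $\|\eta\|^2\xrightarrow{P}1/\kappa$ by the law of large numbers. ∎
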